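# Learning Non-stationary Constrained Markov Decision Processes Without Square-Root Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained Markov decision processes (CMDPs) with non-stationary rewards and constraints, the best known guarantee under bandit feedback is $\tilde O(\sqrt T+C)$ for both regret and positive constraint violation, where $C$ is an unknown corruption level. We show that the $\sqrt T$ term can be removed from the violation. With high probability, our algorithm attains positive violation $\tilde O(1/\rho+C)$ and regret $\tilde O((\sqrt T+C)/\rho)$, where $\rho$ is the Slater margin. It is given neither $C$, nor $\rho$, nor a safe policy. The result also covers a more general model, in which rewards are fully adversarial and do not count toward $C$, and transitions may be corrupted. Lower bounds show that the joint dependence on $T$, $C$ and $\rho$ is optimal up to logarithmic factors.

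## 1 Introduction

A reinforcement learning agent often has to respect requirements, such as safety rules or spending limits, while it is still learning. Constrained MDPs (Altman, 1999) express these as bounds on expected costs. Over $T$ episodes, the learner is judged by its *regret* and by its *positive constraint violation*, in which a safe episode cannot offset an unsafe one (Efroni et al., 2020).

If costs change arbitrarily and the benchmark is only feasible on average, the two quantities cannot both be sublinear (Mannor et al., 2009). Stradi et al. (2024) therefore measure the non-stationarity of rewards and costs by a corruption level $C$. Their main theorems bound both quantities by $\tilde O(\sqrt T+C)$ when $C$ is unknown, transitions are fixed, and a lower bound on the Slater margin $\rho$ is known. This allows violation of order $\sqrt T$ even when only a handful of episodes are corrupted. We ask whether the violation can instead be essentially proportional to the corruption.

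### 1.1 Original contributions

We show that it can. Our main result, Theorem 3, is
$$
V_T=\tilde O\Big(L^2|X|^2|A|\big(1+\tfrac1\rho\big)+|X||A|C\Big),\qquad
R_T=\tilde O\Big(\tfrac L\rho\big(L|X|\sqrt{|A|T}+L|X|^3|A|+|X||A|C\big)\Big),
$$
where $X$ and $A$ are the state and action sets and $L$ is the episode length. It improves on Stradi et al. (2024) in five ways.

1. Apart from the corruption term, the violation is polylogarithmic in $T$.
2. Rewards may be fully adversarial, at no cost in either bound.
3. Transitions may be corrupted by an unknown amount.
4. No information on $\rho$ is needed.
5. The dependence on the number $m$ of constraints is polylogarithmic rather than quadratic.

| Bandit feedback, unknown $C$ | Rewards | Transitions | Regret | Positive violation |
|---|---|---|---|---|
| Stradi et al. (2024) | counted in $C$ | fixed | $\sqrt T+C$ | $\sqrt T+C$ |
| Stradi et al. (2026) | adversarial | single state | $\sqrt T+C\sqrt T$ | $\sqrt T+C$ |
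| Theorem 3 | adversarial | counted in $C$ | $\sqrt T+C$ | $1+C$ |

*Only the dependence on $T$ and $C$ is shown, up to logarithms.*

Theorem 4 gives matching lower bounds in $T$, $C$ and $\rho$. We do not claim optimality in $|X|$, $|A|$, $L$ or the logarithms. Our lower-order regret term has a higher power of $|X|$ than the one stated by Stradi et al. (2024).

The main new tool is a *shield* that corrects any proposed policy. It does not need to be told $C$: it assumes the least corruption under which some policy still looks strictly feasible. Its violation guarantee holds whatever is proposed, so safety is separated from reward maximization.

### 1.2 Related works

The closest work is Stradi et al. (2024). For multi-armed bandits, Stradi et al. (2026) remove the dependence on reward corruption. They obtain $\tilde O(\sqrt T+C)$ for both metrics with full feedback on costs, and the bounds in the table with bandit feedback.

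Violation below $\sqrt T$ is known when costs and transitions are *stationary*. Liu et al. (2021) attain zero violation given a safe policy. With adversarial rewards and no such policy, Stradi et al. (2025a) attain violation $\tilde O(1/\rho^4)$, and they prove an $\Omega(\sqrt T/\rho)$ regret lower bound. Given a safe policy, Zuo and Stradi (2026) attain zero violation with the same leading regret term as ours. Without constraints, Jin et al. (2023) handle adversarial losses and corrupted transitions, in expectation and against an oblivious adversary.

We use the following existing ideas.

- Mixing with a strictly feasible policy comes from Liu et al. (2021) and Stradi et al. (2025a). Keeping the mixing weight in the analysis, to pay only one factor $1/\rho$, appears in Zuo and Stradi (2026).
- Switching a Lagrange multiplier on and off according to estimated violation comes from Stradi et al. (2025b).
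- Implicit exploration and upper occupancy bounds are due to Neu (2015) and Jin et al. (2020). Multiplicative comparisons of transition functions go back at least to Azar et al. (2017).
- The amortized bonus and the binned log-barrier master follow Jin et al. (2023), who build on Agarwal et al. (2017). Stradi et al. (2024) use this master for high-probability bounds.
- Diluting corruption by subsampling is due to Lykouris et al. (2018), and re-estimating in each epoch to Gupta et al. (2019).

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

The states form layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and transitions lead from one layer to the next. Let $Z$ be the set of pairs $z=(x,a)$ with $x\notin X_L$. For $x\in X_k$, put $d(z)=|X_{k+1}|$. There are $m$ constraints with known thresholds $\alpha\in[0,L]^m$.

In episode $t\in[T]$, an adversary who sees the whole past picks a transition function $P_t$ and distributions for rewards and costs. The learner then picks a Markov policy $\pi_t$, possibly using fresh private randomness. Vectors $r_t,g_{t,1},\dots,g_{t,m}\in[0,1]^Z$, with means $\bar r_t,\bar g_{t,i}$, are drawn independently of that randomness and of the trajectory. The learner observes its trajectory and the entries of these vectors along it. Let $\mathbb I_t(z)$ indicate a visit to $z$.

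A *reference* is a transition function $P$ together with cost vectors $g_1,\dots,g_m\in[0,1]^Z$. Its corruption is $C=\sum_t c_t$, where
$$
c_t=\max_{i,z}|\bar g_{t,i}(z)-g_i(z)|+L|X|\max_z\mathrm{TV}\big(P_t(\cdot|z),P(\cdot|z)\big)\le 2L|X|.
$$

### 2.2 Occupancy measures

Let $q^{P,\pi}(x,a,x')$ be the probability of traversing $(x,a,x')$ under $P$ and $\pi$. Inner products, norms and inequalities refer to the marginals on $Z$. The occupancy measures of $P$ form a polytope $\Delta(P)$, and each $q\in\Delta(P)$ is generated by the policy $\pi^q(a|x)\propto q(x,a)$ (Rosenberg and Mansour, 2019). For a set $\mathcal P$, let $\Delta(\mathcal P)=\bigcup_{P'\in\mathcal P}\Delta(P')$.

Any occupancy measures $q,q'$ and any $f\in[0,1]^Z$ satisfy
$$
\|q\|_1=L,\qquad d^\top q\le|X|,\qquad |f^\top(q-q')|\le\|[q-q']^+\|_1=\tfrac12\|q-q'\|_1. \tag{1}
$$
We also define $q^{Q,\pi}$ for a nonnegative array $Q$ that need not be stochastic, by $q(x_0)=1$, $q(x,a)=q(x)\pi(a|x)$ and $q(x')=\sum_zq(z)Q(x'|z)$. This is monotone in $Q$.

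### 2.3 Performance metrics

The *margin* of a policy is $\mu(\pi)=\min_i\{\alpha_i-g_i^\top q^{P,\pi}\}$. We assume Slater's condition, $\rho:=\max_\pi\mu(\pi)>0$. Note that $\rho\le L$.

Let $q^*$ maximize $\sum_t\bar r_t^\top q$ over the $q\in\Delta(P)$ with $g_i^\top q\le\alpha_i$ for all $i$. With $q_t=q^{P_t,\pi_t}$, define
$$
R_T=\sum_t\bar r_t^\top(q^*-q_t),\qquad V_T=\sum_t\max_i\,[\bar g_{t,i}^\top q_t-\alpha_i]^+.
$$
Trajectories under $P_t$ and $P$ can be coupled to differ with probability at most $c_t/|X|$. Hence
$$
\tfrac12\|q_t-q^{P,\pi_t}\|_1\le c_t,\qquad V_T\le\sum_t[-\mu(\pi_t)]^++2LC. \tag{2}
$$

**Remark 1 (Relation with Stradi et al., 2024).** Our bounds hold for all references simultaneously, so the reference may be chosen in hindsight. If $P_t=P$ and $g_i=\frac1T\sum_t\bar g_{t,i}$, then $R_T$ and $\rho$ are exactly theirs, and $V_T$ is at least their violation. By the triangle inequality, our $C$ is at most twice their cost corruption $C_G=\min_{g'}\sum_t\max_i\|\bar g_{t,i}-g'_i\|_1$.

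Given $\delta\in(0,1)$, set
$$
\iota=100\ln\frac{2mT|X||A|}{\delta},\quad \kappa=L^2|X|\iota,\quad B=24|X||A|\iota,\quad K=B\kappa,\quad K'=\frac{|X|}{L}K.
$$
The notation $O$ hides absolute constants, and $\tilde O$ also hides powers of $\iota$. Appendix A defines an event $\mathcal E$ of probability at least $1-\delta$ that does not involve the reference. All guarantees in Sections 3 and 4 hold on $\mathcal E$.

## 3 Learning with guesses of $C$ and $\rho$: A shield that tunes itself

A *run* is a copy of an algorithm that plays a set $\mathcal T$ of episodes and uses only their data. It has a budget $n\le\iota T$ with $|\mathcal T|\le n$, and a margin guess $\sigma\in(0,L]$. It *sees* corruption $c=\sum_{t\in\mathcal T}c_t$. Within a run, $t$ ranges over $\mathcal T$ and $t+1$ denotes the run's next episode.

### 3.1 `Shield`: correcting an arbitrary policy

Let $N_t(z)$ be the larger of $1$ and the number of the run's earlier visits to $z$. Let $\hat P_t$ and $\hat g_{t,i}$ be the empirical estimates, taken to be uniform and zero at unvisited pairs. For $\theta\ge0$, define
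$$
\xi_t(z)=\min\Big\{L,\,2L\sqrt{\tfrac{d(z)\iota}{N_t(z)}}\Big\},\qquad b_{t,\theta}(z)=\min\Big\{L,\tfrac{\theta}{N_t(z)}\Big\},
$$
$$
s_{t,\theta}(q)=\min_i\big\{\alpha_i-(\hat g_{t,i}+\xi_t-3b_{t,\theta})^\top q\big\}.
$$
The estimated slack $s_{t,\theta}$ is pessimistic about noise and optimistic about a corruption of size $\theta$. Only the optimistic part can cause violation, and that part decays as $1/N$ rather than $1/\sqrt N$.

**Algorithm 1: `Shield`$(n,\sigma)$.** In each episode $t$ of the run:

1. Let $\theta_t$ be the least $\theta\in\{1,2,4,\dots\}$ such that
$$\max_{q\in\Delta(\hat P_t)}s_{t,\theta}(q)\ge\sigma\,\mathbf 1\{\theta<\sigma n/B\}.$$
Write $s_t=s_{t,\theta_t}$, and call a maximizer $q_t^\diamond$ the *anchor*.
2. Receive a proposal $\tilde\pi_t$. Put $\check q_t=q^{\hat P_t,\tilde\pi_t}$ and $h_t=[-s_t(\check q_t)]^+$. Let $i_t$ attain the minimum in $s_t(\check q_t)$.
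3. Put $\lambda_t=h_t/(h_t+s_t(q^\diamond_t))$, with $0/0=0$, and $\hat q_t=(1-\lambda_t)\check q_t+\lambda_tq_t^\diamond$. Play $\pi_t=\pi^{\hat q_t}$.

Step 1 ends after $O(\log(2LT))$ linear programs, because $\theta\ge LT$ gives $b_{t,\theta}\equiv L$ and $s_{t,\theta}\ge L^2$. We have $\hat q_t=q^{\hat P_t,\pi_t}$, and $s_t(\hat q_t)\ge0$ by concavity.

### 3.2 `Sh-PS`: shielded policy search

Proposals come from mirror descent, with a guess $\tau\ge1$ of $c$. Put $\eta(z)=d(z)/|X|$ and
$$
P_t^\uparrow(x'|z)=\hat P_t(x'|z)+\min\Big\{\eta(z)\hat P_t(x'|z),\,2\sqrt{\tfrac{\hat P_t(x'|z)\iota}{N_t(z)}}\Big\},\qquad
\psi_t(z)=\min\Big\{1,\tfrac{2|X|\iota+\tau/(L|X|)}{N_t(z)}\Big\}.
$$
The confidence set $\mathcal P_t$ consists of the transition functions $P'$ with $\sum_{x'}[P'(x'|z)-P_t^\uparrow(x'|z)]^+\le\psi_t(z)$ for all $z$. Multiplying this inequality by $q(z)$ shows that $\Delta(\mathcal P_t)$ is convex. It contains a strictly positive point, since $\psi_t>0$. For a policy $\pi$, with $q^\uparrow=q^{P_t^\uparrow,\pi}$, define the upper occupancy bound
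$$
U_t^\pi(x,a)=q^\uparrow(x,a)+\pi(a|x)\,\psi_t^\top q^\uparrow .
$$

**Algorithm 2: `Sh-PS`$(n,\sigma,\tau)$.** Set $\Lambda=L/\sigma$ and $\gamma=1/\sqrt{|A|n}$. Start from $\tilde q$ uniform on the triples of each layer. In each episode $t$ of the run:

1. Receive a weight $\omega_t\in[0,1]$. Propose $\tilde\pi_t=\pi^{\tilde q_t}$ to `Shield`$(n,\sigma)$, which plays $\pi_t$.
2. Define, entrywise,
$$
u_t=\max\{U_t^{\pi_t},(1-\lambda_t)\tilde q_t\},\qquad y_t=\frac{1-\lambda_t}{u_t+\gamma},\qquad
\hat\ell_t=\frac{\omega_t\,y_t\,\mathbb I_t}{2\Lambda}\big(1-r_t+\Lambda\mathbf 1\{h_t>0\}g_{t,i_t}\big).
$$
3. Set $\beta_t(z)=4y_t(z)$ if $y_t(z)\in(2^{k-1},2^k]$ for some integer $k\ge1$ and $t$ is among the first $\lceil\tau\rceil$ episodes with $y_t(z)$ in that interval. Otherwise set $\beta_t(z)=0$.
4. Let $\tilde q_{t+1}$ minimize $\frac\gamma4(\hat\ell_t-\beta_t)^\top q+\mathrm{KL}(q\|\tilde q_t)$ over $\Delta(\mathcal P_{t+1})$, with the divergence taken over triples.

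### 3.3 Theoretical guarantees of `Shield` and `Sh-PS`

The first result bounds the violation, regardless of how proposals are generated. Both proofs are in Appendix C.

**Theorem 1.** *For arbitrary proposals, a run of `Shield`$(n,\sigma)$ satisfies*
$$
\sum_{t\in\mathcal T}[-\mu(\pi_t)]^+\le64(K+K/\rho+Bc)+16\,\sigma n\,\mathbf 1\{\sigma>\rho/2\}.
$$

When $\sigma\le\rho/2$, a policy of margin $\rho$ meets the requirement of Step 1 once $\theta$ is of order $c+\kappa/\rho$. The shield therefore never assumes more corruption than that.

**Theorem 2.** *If $\sigma\le\rho/2$ and $c\le\tau$, a run of `Sh-PS`$(n,\sigma,\tau)$ satisfies*
$$
\sum_{t\in\mathcal T}\omega_t\,\bar r_t^\top(q^*-q_t)\le200\,\frac L\sigma\big(\sqrt{Kn}+K'+B\tau\big).
$$

The shield may regard $q^*$ as unsafe for a long time, but this is harmless. Its estimates only decide *when* a penalty is applied. The penalty itself uses fresh cost observations, under which $q^*$ is feasible up to the current corruption.

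## 4 Learning when $C$ and $\rho$ are *not* known: A tested meta-procedure

### 4.1 `Sh-Meta`: margin tests and a reward-only master

A wrong guess $\tau$ does not affect Theorem 1, so a master can select $\tau$ using rewards alone. A wrong guess $\sigma$ does affect it, so we re-estimate $\rho$ on randomly chosen episodes.

Put $M=\lceil\log_2(16L|X|T)\rceil$, $\Gamma=2^{12}$ and $n(\sigma)=\lceil\Gamma K(1/\sigma+1/\sigma^2)\rceil$. Epoch $e=1,2,\dots$ consists of $M$ windows of $W_e=2^e$ episodes each, and has length $n_e=MW_e$. The last epoch is cut at $T$. There are at most $M$ epochs, and $n_e\le2\max\{M,T\}$.

**Algorithm 3: `Sh-Meta`.** Set $\sigma_1=L$. Epoch $e$ runs the following two procedures side by side.

*Margin search.* In window $j=1,2,\dots$, until the search stops, put $\sigma=L2^{-j}$.

1. If $2n(\sigma)>W_e$, stop.
2. Otherwise start a *test*, which is a run of `Shield`$(n(\sigma),\sigma)$ that always proposes the anchor's policy. Give it each episode of the window with probability $2n(\sigma)/W_e$, until it has $n(\sigma)$ episodes.
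3. The test *passes* if it gets $n(\sigma)$ episodes and $\theta_t\le\sigma n(\sigma)/(16B)$ throughout. If it passes, stop.

On stopping, set $\sigma_{e+1}=\sigma/4$. The search stops by window $M$, since $2n(L2^{-M})>W_e$.

*Master.* The master plays all other episodes of the epoch. For $j\in[M]$ and $0\le k\le2M$, let *instance* $(j,k)$ be a run of `Sh-PS`$(n_e,\sigma_e,2^{j-k}+8\kappa)$. Put $F_e=2^{14}(\sqrt{Kn_e}+K')/\sigma_e$. Start with $w$ uniform on $[M]$ and $\nu_j=M$ for all $j$. In each of the master's episodes:

1. Set $\nu_{t,j}=\max\{\nu_{t-1,j},1/w_{t,j}\}$ for all $j$.
2. Draw $j_t\sim w_t$ and find $k$ with $w_{t,j_t}\in(2^{-k-1},2^{-k}]$. Give the episode to instance $(j_t,k)$, with weight $\omega_t=2^{-k-1}/w_{t,j_t}$.
3. Put $Y_t=1-r_t^\top\mathbb I_t/L$, $\ \hat Y_{t,j}=Y_t\mathbf 1\{j_t=j\}/w_{t,j}$, and $f_{t,j}=\hat Y_{t,j}-F_e(\nu_{t,j}-\nu_{t-1,j})$.
4. Update $w$ by mirror descent with loss $f_t$, rate $1/(2F_e)$ and regularizer $-\sum_j\ln w_j$, over the distributions whose entries are all at least $1/(Mn_e)$.

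The tests and instances are at most $3M^3$ runs, and they partition $[T]$. Each episode requires logarithmically many linear programs and at most two convex programs, all of polynomial size.

### 4.2 Theoretical guarantees of `Sh-Meta`

Let $C_e$ be the total corruption of epochs $e-1$ and $e$, so that $\sum_eC_e\le2C$. Put $H_e=K+K/\rho+BC_e$. The first lemma says that the search errs only in epochs that are short or heavily corrupted. All proofs are in Appendix D.

**Lemma 1.** *Every test of epoch $e$ satisfies $n(\sigma)\max\{\sigma,\rho\}=O(H_e)$. If epoch $e$ is complete and $\sigma_{e+1}\notin(\rho/16,\rho/2]$, then $W_e\max\{\sigma_{e+1},\rho\}=O(H_e)$.*

**Lemma 2.** *If $e\ge2$ and $\sigma_e\le\rho/2$, the sum of $\bar r_t^\top(q^*-q_t)$ over the master's episodes in epoch $e$ is at most $\tilde O\big(\frac L{\sigma_e}(\sqrt{Kn_e}+K'+BC_e)\big)$.*

Together with Theorem 1, these give the main result.

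**Theorem 3.** *With probability at least $1-\delta$, simultaneously for every reference with $\rho>0$, `Sh-Meta` attains*
$$
V_T\le\tilde O\Big(L^2|X|^2|A|\big(1+\tfrac1\rho\big)+|X||A|C\Big),
$$
$$
R_T\le\tilde O\Big(\tfrac L\rho\big(L|X|\sqrt{|A|T}+L|X|^3|A|+|X||A|C\big)\Big).
$$

**Remark 2 (Unconstrained MDPs).** With zero costs and $\alpha=L$, we have $\rho=L$. Theorem 3 then gives the $\tilde O(\sqrt T+C)$ rate of Jin et al. (2023) with high probability and against an adaptive adversary.

## 5 Lower bounds

Here $L=m=1$, $|A|=2$, $\alpha=1/2$, and the reference is the time average, as in Remark 1.

**Theorem 4.** *Let $0<\rho\le1/16$, let $T\ge1/\rho^2$ be even, and let $0\le C\le\rho T$. Consider instances with margin $\rho$ and corruption at most $C$.*

*(a) For every algorithm, on some such instance $V_T\ge\max\{1/\rho,C\}/600$ with probability at least $3/8$.*

*(b) Suppose an algorithm has $V_T\le\sqrt T/16$ with probability at least $3/4$ on every stationary instance of margin $\rho$. Then on some such instance $R_T\ge\max\{\sqrt T,C\}/(32\rho)$ with probability at least $1/2$.*

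Thus, in $T$, $C$ and $\rho$ and up to logarithms, our violation is optimal, and our regret is optimal among algorithms with such violation. The $\sqrt T/\rho$ term recovers the rate of Stradi et al. (2025a). The $C/\rho$ term uses a two-phase construction in the spirit of Mannor et al. (2009).

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- E. Altman (1999). *Constrained Markov Decision Processes*. Chapman and Hall.
- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Y. Efroni, S. Mannor, M. Pirotta (2020). Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
- A. Gupta, T. Koren, K. Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu (2020). Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*.
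- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*.
- T. Lykouris, V. Mirrokni, R. Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- S. Mannor, J. Tsitsiklis, J. Y. Yu (2009). Online learning with sample path constraints. *JMLR*.
- G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- A. Rosenberg, Y. Mansour (2019). Online convex optimization in adversarial Markov decision processes. *ICML*.
- F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, N. Gatti (2024). Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372. Conference version: Taming adversarial constraints in CMDPs, *NeurIPS* 2025.
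- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti (2025a). Learning adversarial MDPs with stochastic hard constraints. *ICML*.
- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti (2025b). Optimal strong regret and violation in constrained MDPs via policy optimization. *ICLR*.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
- Q. Zuo, F. E. Stradi (2026). Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.

# Appendix

Appendix A defines the event $\mathcal E$, and Appendix B derives the confidence bounds. Appendices C, D and E prove the results of Sections 3, 4 and 5. Appendix F recalls the mirror descent bounds.

## A Events dictionary

**Lemma 3.** *Let $S$ be a partial sum of an adapted sequence of $T$ variables in $[0,1]$, and let $\bar S$ be the corresponding sum of conditional means. With probability at least $1-2T\exp(-\iota/9)$, all partial sums satisfy $|\sqrt S-\sqrt{\bar S}|\le\sqrt\iota$. In particular, $S\le2\bar S+2\iota$, $\ \bar S\le2S+2\iota$, and $|S-\bar S|\le2\sqrt{N\iota}$ whenever $S,\bar S\le N$.*

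*Proof.* Put $\iota_0=\iota/9$. For $|\lambda|\le1$, the process $\exp(\lambda S-(\lambda+\lambda^2)\bar S)$ is a supermartingale. Ville's inequality with $\lambda=\pm1/j$ gives $|S-\bar S|\le\bar S/j+j\iota_0$ for all $j\in[T]$, with the stated probability. Taking $j=\max\{1,\lceil\sqrt{\bar S/\iota_0}\rceil\}$ gives $|S-\bar S|\le2\sqrt{\bar S\iota_0}+\iota_0$. This implies $|\sqrt S-\sqrt{\bar S}|\le3\sqrt{\iota_0}$. ∎

The event $\mathcal E$ is that the following statements hold for all runs and epochs.

**(E1)** For a visited pair $z$, let $g_i^{\rm av}(z)$ and $P^{\rm av}(\cdot|z)$ average $\bar g_{t',i}(z)$ and $P_{t'}(\cdot|z)$ over the run's visits before $t$. Then
$$
|\hat g_{t,i}(z)-g_i^{\rm av}(z)|\le2\sqrt{\iota/N_t(z)},\qquad \Big|\sqrt{\hat P_t(x'|z)}-\sqrt{P^{\rm av}(x'|z)}\Big|\le\sqrt{\iota/N_t(z)}.
$$

**(E2)** $\sum_{t\in\mathcal T}\sum_zq_t(z)/N_t(z)\le3|X||A|\iota$.

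For a run of `Sh-PS`, define
$$
\ell_t=\frac{\omega_t(1-\lambda_t)}{2\Lambda}\big(1-\bar r_t+\Lambda\mathbf 1\{h_t>0\}\bar g_{t,i_t}\big)\in[0,1-\lambda_t]^Z.
$$
The conditional mean of $\hat\ell_t$ is $\ell'_t=\ell_tq_t/(u_t+\gamma)$, entrywise.

**(E3)** $\sum_t\tilde q_t^\top(\ell'_t-\hat\ell_t)\le2L\sqrt{n\iota}$.

**(E4)** For all $z$, $\ \sum_t\hat\ell_t(z)\le\sum_t\ell'_t(z)\big(1+\frac{\gamma}{u_t(z)+\gamma}\big)+\iota/\gamma$.

Let $c_{t,t'}$ be the value of $c_t$ when episode $t'$ is used as the reference. Put $p=2n(\sigma)/W_e$ for a test and $p=2^{-k}$ for instance $(j,k)$. Given the past and the adversary's current choice, an episode goes to the run with probability at most $p$.

**(E5)** A run of epoch $e$ has $|\mathcal T|\le2pn_e+2\iota$. For every $t'$ before the epoch,
$$\sum_{t\in\mathcal T}c_{t,t'}\le2p\sum_{t\in\text{epoch }e}c_{t,t'}+4L|X|\iota.$$
A test whose window is complete gets $n(\sigma)$ episodes.

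**(E6)** Over the master's episodes in epoch $e$,
$$
\sum_t\big(1-\bar r_t^\top q_t/L-Y_t\big)\le2\sqrt{n_e\iota},\qquad \frac1{Mn_e}\sum_{t,j}\hat Y_{t,j}\le2+2\iota.
$$

**(E7)** For instance $(j,k)$, let $\mathcal B_k$ be the set of master episodes with $w_{t,j}\in(2^{-k-1},2^{-k}]$. Then, for all $z$,
$$
\sum_{t\in\mathcal T}\omega_t\big(Y_t-1+\bar r_t^\top q_t/L\big)\le2\sqrt{n_e\iota},\qquad
\sum_{t\in\mathcal T}\omega_t(1-\bar r_t(z))\le2^{-k-1}\sum_{t\in\mathcal B_k}(1-\bar r_t(z))+2\sqrt{n_e\iota}.
$$

**Lemma 4.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Each statement except (E4) is Lemma 3, applied to variables that vanish outside the relevant episodes.

- For (E1), condition on whether the run visits $z$ before revealing the episode's costs and the next state.
- For (E2), use $\frac1L\sum_z\mathbb I_t(z)/N_t(z)$ and the bound $\sum_t\mathbb I_t(z)/N_t(z)\le2+\ln T$.
- For (E3), $\tilde q_t(z)y_t(z)\le1$ gives $\tilde q_t^\top\hat\ell_t\in[0,L]$.
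- For (E5), use $c_{t,t'}\le2L|X|$. A full window of coins has $2n(\sigma)$ expected successes, and $n(\sigma)\ge6\iota$.
- In the second part of (E6), the increments lie in $[0,1]$ and have conditional mean at most $1/n_e$.
- In (E7), $\omega_t\mathbf 1\{j_t=j\}$ has conditional mean $2^{-k-1}$ for $t\in\mathcal B_k$.

For (E4), the variable $v=\gamma\hat\ell_t(z)$ is at most $\gamma/(u_t(z)+\gamma)\le1$. Hence $\exp(v)\le1+v(1+\gamma/(u_t(z)+\gamma))$, and Ville's inequality gives failure probability at most $\exp(-\iota)$.

There are at most $3M^3$ possible run labels, each with at most $5m|X|^2|A|T$ statements. Put $Q=2mT|X||A|/\delta\ge4$, so that $M\le2Q$. The total failure probability is at most $60\,\delta\,Q^{5}Q^{-11}\le\delta$. ∎

From now on we work on $\mathcal E$ and fix a reference with $\rho>0$.

## B Confidence intervals

**Lemma 5.** *In any run, the following hold for every policy $\pi$, with $\hat q=q^{\hat P_t,\pi}$.*

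*(a) $|\hat g_{t,i}-g_i|\le\xi_t+b_{t,c}$ entrywise, and $|\hat g_{t,i}^\top\hat q-g_i^\top q^{P,\pi}|\le(\xi_t+b_{t,c})^\top\hat q$.*

*(b) $\xi_t^\top\hat q\le\kappa/\theta+b_{t,\theta}^\top\hat q$ for all $\theta>0$.*

*(c) $\sum_tb_{t,\theta}^\top\hat q_t\le B(\theta+\kappa+Lc/|X|)$ for all $\theta\ge0$.*

*Proof.* We drop the argument $z$ and write $N=N_t(z)$.

(a) At a visited pair, (E1) and Cauchy–Schwarz give $\mathrm{TV}(\hat P_t,P^{\rm av})\le\sqrt{d\iota/N}$. Also $|g_i^{\rm av}-g_i|+L|X|\,\mathrm{TV}(P^{\rm av},P)\le c/N$. Therefore
$$
|\hat g_{t,i}-g_i|+(L-1)\mathrm{TV}(\hat P_t,P)\le\min\{L,\,2L\sqrt{d\iota/N}+c/N\}\le\xi_t+b_{t,c}.
$$
This also holds at unvisited pairs, where $\xi_t=L$. Let $v$ be the value function of $g_i$ under $(P,\pi)$, which lies in $[0,L-1]$ after layer $0$. The claim follows from the telescoping identity
$$
\hat g_{t,i}^\top\hat q-g_i^\top q^{P,\pi}=\sum_z\hat q(z)\big[\hat g_{t,i}(z)-g_i(z)+(\hat P_t-P)(\cdot|z)^\top v\big].
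$$

(b) By AM–GM, $2L\sqrt{d\iota/N}\le\frac{\kappa d}{\theta|X|}+\frac\theta N$. Now use $d^\top\hat q\le|X|$.

(c) Put $c'=Lc/|X|$ and $c'_t=Lc_t/|X|$. Let $v$ now be the value function of $b_{t,\theta}$ under $(\hat P_t,\pi_t)$, so that $0\le v\le L^2$. At a visited pair, (E1) gives
$$\hat P_t(x'|z)\le(1+\eta)P^{\rm av}(x'|z)+(1+1/\eta)\iota/N.$$
The last terms sum over $x'$ to at most $2|X|\iota/N$. Moreover $L^2\,\mathrm{TV}(P^{\rm av},P_t)\le c'/N+c'_t$ and $\eta\le1$. Hence
$$
b_{t,\theta}(z)+\hat P_t(\cdot|z)^\top v\le\frac{2(\theta+\kappa+c')}{N}+2c'_t+(1+\eta)P_t(\cdot|z)^\top v.
$$
This also holds at unvisited pairs, where the left side is at most $\theta+L^2$. The factors $1+\eta$ have product at most $3$ across the layers. Unrolling the recursion gives
$$
b_{t,\theta}^\top\hat q_t\le6(\theta+\kappa+c')\sum_z\frac{q_t(z)}{N_t(z)}+6Lc'_t .
$$
Sum over $t$ and apply (E2). ∎

For a run of `Sh-PS`, put $\phi_t=3(\xi_t+|X|\psi_t)$ and $\Phi=\sqrt{Kn}+K'+B\tau$.

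**Lemma 6.** *(a) For every $P'\in\mathcal P_t$ and every $\pi$, with $\hat q=q^{\hat P_t,\pi}$,*
$$
q^{P',\pi}\le U_t^\pi,\qquad\|U_t^\pi-\hat q\|_1\le\phi_t^\top\hat q,\qquad\tfrac12\|q^{P',\pi}-\hat q\|_1\le\phi_t^\top\hat q.
$$
*(b) If $c\le\tau$, then $P\in\mathcal P_t$ for all $t$, and*
$$
\sum_t\xi_t^\top\hat q_t\le2\Phi,\qquad\sum_tb_{t,c}^\top\hat q_t\le2\Phi,\qquad\sum_t\phi_t^\top\hat q_t\le15\Phi.
$$

*Proof.* (a) Let $Q=\min\{P',P_t^\uparrow\}$. Then $q^{Q,\pi}\le\min\{q^{P',\pi},q^\uparrow\}$. Row $z$ of $Q$ sums to at least $1-\psi_t(z)$, so $q^{Q,\pi}$ has mass at least $1-\psi_t^\top q^\uparrow$ on every layer. Thus $q^{P',\pi}(x)\le q^{Q,\pi}(x)+\psi_t^\top q^\uparrow$. Multiplying by $\pi(a|x)$ gives the first claim.

Since $\hat P_t\le P_t^\uparrow\le(1+\eta)\hat P_t$, we have $\hat q\le q^\uparrow\le3\hat q$. Row $z$ of $P_t^\uparrow$ sums to at most $1+\xi_t(z)/L$. So $q^\uparrow$ has mass at most $1+\xi_t^\top q^\uparrow/L$ on every layer, and $\|q^\uparrow-\hat q\|_1\le3\xi_t^\top\hat q$. The remaining part of $U_t^\pi$ has mass at most $3|X|\psi_t^\top\hat q$. This proves the second claim. The third follows from the first two and (1).

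(b) At unvisited pairs $\psi_t=1$, so the condition defining $\mathcal P_t$ is vacuous there. At visited pairs, (E1) and AM–GM give, entrywise,
$$
P^{\rm av}\le\hat P_t+2\sqrt{\hat P_t\iota/N}+\iota/N\le P_t^\uparrow+(1+1/\eta)\iota/N.
$$
Summing the excess over $x'$ and adding $\mathrm{TV}(P,P^{\rm av})\le\tau/(L|X|N)$ shows $P\in\mathcal P_t$.

The first sum is bounded by Lemma 5(b,c) with $\theta=\sqrt{n\kappa/B}$, and the second by Lemma 5(c). Finally, $L\psi_t=b_{t,\theta}$ for some $\theta\le2\kappa+L\tau/|X|$. Lemma 5(c) gives $|X|\sum_t\psi_t^\top\hat q_t\le3K'+2B\tau\le3\Phi$, which yields the third bound. ∎

## C Omitted proofs when guesses are given

Put $\bar\theta=8(\kappa+\kappa/\rho+c)$.

**Lemma 7.** *(a) We always have $\theta_t\le\max\{\bar\theta,2\sigma n/B\}$. If $\sigma\le\rho/2$, then $\theta_t\le\bar\theta$.*

*(b) If $\theta\ge\max\{\kappa+c,\max_t\theta_t\}$, then $\sum_t[s_t(\hat q_t)-\mu(\pi_t)]^+\le8B\theta$.*

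*Proof.* (a) Let $\pi$ have margin $\rho$, and put $\hat q=q^{\hat P_t,\pi}$. For $\theta\ge\bar\theta/2$, Lemma 5(a,b) gives
$$
s_{t,\theta}(\hat q)\ge\rho-(2\xi_t+b_{t,c}-3b_{t,\theta})^\top\hat q\ge\rho-2\kappa/\theta\ge\rho/2.
$$
Such a $\theta$ meets the requirement of Step 1 if $\sigma\le\rho/2$ or $\theta\ge\sigma n/B$. Rounding up to a power of two costs a factor of at most $2$.

(b) By Lemma 5(a), $s_t(\hat q_t)-\mu(\pi_t)\le(3b_{t,\theta_t}+b_{t,c})^\top\hat q_t\le4b_{t,\theta}^\top\hat q_t$. Apply Lemma 5(c). ∎

**Proof of Theorem 1.** Use Lemma 7(b) with the bound on $\theta_t$ from Lemma 7(a), and recall that $s_t(\hat q_t)\ge0$. ∎

**Proof of Theorem 2.** Suppose first that $\bar\theta\ge\sigma n/B$. Then $\sigma n\le8(K+B\tau)+4K/\sigma$. So either $\sigma n\le16(K+B\tau)$ or $(\sigma n)^2\le8Kn$. In both cases the trivial bound $Ln\le16\Lambda\Phi$ suffices.

Otherwise, Lemma 7(a) gives $\theta_t<\sigma n/B$, and hence $s_t(q_t^\diamond)\ge\sigma$, for all $t$. Put $\varepsilon_t=\phi_t^\top\hat q_t+c_t$, so that $\sum_t\varepsilon_t\le16\Phi$. Lemma 6, inequality (2) and $(1-\lambda_t)\check q_t\le\hat q_t$ give
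$$
\tfrac12\|q_t-\hat q_t\|_1\le\varepsilon_t,\qquad\tfrac{1-\lambda_t}2\|\tilde q_t-\check q_t\|_1\le\varepsilon_t,\qquad\|[u_t-q_t]^+\|_1\le3\varepsilon_t. \tag{3}
$$
The last bound uses $0\le u_t-\hat q_t\le(U_t^{\pi_t}-\hat q_t)+(1-\lambda_t)[\tilde q_t-\check q_t]^+$.

*Step 1: the penalty pays for the shield.* Since $\lambda_t\sigma\le\lambda_ts_t(q_t^\diamond)=(1-\lambda_t)h_t$,
$$
\bar r_t^\top(q^*-q_t)\le\varepsilon_t+(1-\lambda_t)\bar r_t^\top(q^*-\check q_t)+\lambda_tL
\le\varepsilon_t+(1-\lambda_t)\big[(1-\bar r_t)^\top(\check q_t-q^*)+\Lambda h_t\big].
$$
If $h_t>0$, Lemma 5(a) and the feasibility of $q^*$ give
$$
h_t\le(\hat g_{t,i_t}+\xi_t)^\top\check q_t-g_{i_t}^\top q^*\le\bar g_{t,i_t}^\top(\check q_t-q^*)+2Lc_t+(2\xi_t+b_{t,c})^\top\check q_t .
$$
Multiply by $\omega_t$, and use $\ell_t^\top(\check q_t-\tilde q_t)\le\varepsilon_t$ from (3) together with $\Lambda\ge1$. This yields
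$$
\omega_t\bar r_t^\top(q^*-q_t)\le2\Lambda\,\ell_t^\top(\tilde q_t-q^*)+\Lambda\big[3\varepsilon_t+2Lc_t+(2\xi_t+b_{t,c})^\top\hat q_t\big]. \tag{4}
$$
By Lemma 6(b), the brackets sum to at most $55\Phi$.

*Step 2: the bonus pays for corrupted visits.* Put $\zeta_t=\min\{1,c_t\}$, so that $\sum_t\zeta_t\le\tau$. By (2) and Lemma 6, $q_t(z)\le u_t(z)+\zeta_t$. Since $\frac u{u+\gamma}(1+\frac\gamma{u+\gamma})\le1$, (E4) gives
$$
\sum_t\hat\ell_t(z)\le\sum_t\ell_t(z)+2\sum_t\zeta_ty_t(z)+\iota/\gamma. \tag{5}
$$
We claim that
$$
2\sum_t\zeta_ty_t(z)\le\sum_t\beta_t(z)+2\tau. \tag{6}
$$
Episodes with $y_t(z)\le1$ contribute at most $2\tau$ to the left side. Now consider those with $y_t(z)\in(2^{k-1},2^k]$. If there are at most $\lceil\tau\rceil$ of them, each has $\beta_t(z)\ge2\zeta_ty_t(z)$. Otherwise they contribute at most $\tau2^{k+1}$ on the left, and their bonuses total at least that much. This proves (6).

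As $y_t\le1/\gamma$, at most $\iota$ intervals occur. As $\tilde q_t(z)y_t(z)\le1$, it follows that
$$
\sum_t\beta_t^\top\tilde q_t\le4\lceil\tau\rceil\iota|Z|\le\Phi. \tag{7}
$$

*Step 3: regret for the losses $\ell_t$.* Write
$$
\ell_t^\top(\tilde q_t-q^*)=(\ell_t-\hat\ell_t)^\top\tilde q_t+\beta_t^\top\tilde q_t+(\hat\ell_t-\beta_t)^\top(\tilde q_t-q^*)+(\hat\ell_t-\beta_t-\ell_t)^\top q^*,
$$
and sum each of the four terms over $t$.

For the first term, $\tilde q_t(z)\ell_t(z)\le u_t(z)$ gives $\tilde q_t(z)(\ell_t-\ell'_t)(z)\le\gamma+[u_t(z)-q_t(z)]^+$. By (E3) and (3), the sum is at most $2L\sqrt{n\iota}+\gamma|Z|n+48\Phi\le49\Phi$.

The second sum is at most $\Phi$, by (7).

For the third, apply Lemma 9(a). Its conditions hold because $q^*\in\Delta(\mathcal P_t)$ for all $t$ and $\gamma\beta_t/4\le1$. The initial divergence is at most $L\iota$. Use $(\hat\ell-\beta)^2\le\hat\ell^2+\beta^2$ and $\tilde q_t(z)\hat\ell_t(z)\le1$, and then (5) and (7). The sum is at most
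$$
\frac{4L\iota}\gamma+\frac\gamma4\sum_t\|\hat\ell_t\|_1+\sum_t\beta_t^\top\tilde q_t\le\frac{4L\iota}\gamma+\frac{|Z|}4(\gamma n+2\tau+\iota)+\Phi\le3\Phi.
$$

The fourth sum is at most $L(2\tau+\iota/\gamma)\le\Phi$, by (5) and (6).

Substituting in (4) gives the bound $(2\cdot54+55)\Lambda\Phi\le200\Lambda\Phi$. ∎

## D Omitted proofs when $C$ and $\rho$ are *not* known

**Lemma 8.** *A run of epoch $e\ge2$, with $p$ as in (E5), sees corruption $c\le8pC_e+8\kappa$.*

*Proof.* Let $t'$ minimize $c_{t'}$ over epoch $e-1$. Then $n_ec_{t'}$ is at most twice the corruption of that epoch. The triangle inequality gives $|c_t-c_{t,t'}|\le c_{t'}$. By (E5),
$$
c\le\sum_{t\in\mathcal T}c_{t,t'}+|\mathcal T|c_{t'}\le2p\sum_{t\in\text{epoch }e}c_t+4pn_ec_{t'}+8L|X|\iota\le8pC_e+8\kappa.\qquad∎
$$

**Proof of Lemma 1.** Call a grid value $\sigma$ *reliable* if $2n(\sigma)\le W_e$ and $\sigma\ge\Gamma BC_e/W_e$. This forces $e\ge2$.

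Consider a test with reliable $\sigma$ whose window is complete. Put $n=n(\sigma)$ and $\theta_0=\sigma n/(16B)$. Lemma 8 gives $c\le\sigma n/(256B)+8\kappa$. The definition of $n(\sigma)$ gives $9\kappa+\kappa/\sigma\le\sigma n/(256B)$. Hence $8(\kappa+\kappa/\sigma+c)\le\theta_0$, which has two consequences.

- If $\sigma\le\rho/2$, the test passes, by (E5) and Lemma 7(a).
- If the test passes, then $s_t(\hat q_t)\ge\sigma$ in all $n$ episodes. Lemma 7(b) gives $n(\sigma-\rho)\le8B\theta_0=\sigma n/2$, so $\sigma\le2\rho$.

For every $\sigma>\rho/4$ we have $\sigma n(\sigma)=O(K+K/\rho)$. Therefore
$$
\sigma>\rho/4\text{ and }\sigma\text{ unreliable}\quad\Longrightarrow\quad W_e\sigma=O(H_e). \tag{8}
$$
Let $\sigma^*$ be the grid value in $(\rho/4,\rho/2]$. If the search continues past $\sigma^*$, then $\sigma^*$ is unreliable, and (8) gives $W_e\rho=O(H_e)$. This covers the tests with $\sigma<\sigma^*$ and the case $\sigma_{e+1}\le\rho/16$.

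Tests with $\sigma\ge\sigma^*$ satisfy $n(\sigma)\max\{\sigma,\rho\}\le4\sigma n(\sigma)=O(H_e)$. Finally, if $\sigma_{e+1}>\rho/2$, the search stopped at some $\sigma>2\rho$. That value must be unreliable, so (8) applies. ∎

**Proof of Lemma 2.** Write $n,\sigma,F$ for $n_e,\sigma_e,F_e$, and let $t$ range over the master's episodes. Let $j$ be the least positive integer with $2^j\ge8C_e$. Then $j\le M$ and $2^j\le2+16C_e$. Let $\nu_j$ be the final value of $\nu_{t,j}$.

*Step 1: the master.* For every index $l$, the value $\nu_{t,l}$ changes only when it becomes $1/w_{t,l}$. Hence
$$
w_{t,l}(\nu_{t,l}-\nu_{t-1,l})=1-\frac{\nu_{t-1,l}}{\nu_{t,l}}\le\min\Big\{1,\ln\frac{\nu_{t,l}}{\nu_{t-1,l}}\Big\}.
$$
These terms sum over $t$ and $l$ to at most $M\ln n$. Apply Lemma 9(b) with comparator $w^*_l=(1-\frac1n)\mathbf 1\{l=j\}+\frac1{Mn}$. It gives
$$\sum_tf_t^\top(w_t-w^*)\le3FM\ln n+n/F.$$
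We also have $\sum_tf_t^\top w_t\ge\sum_tY_t-FM\ln n$. By (E6) and $w_j^*\ge1/2$,
$$\sum_tf_t^\top w^*\le\sum_t\hat Y_{t,j}+2+2\iota-\tfrac F2(\nu_j-M).$$
Since $F\ge\sqrt{n\iota}$, combining these gives
$$
\sum_tY_t\le\sum_t\hat Y_{t,j}-\tfrac F2\nu_j+\tilde O(F). \tag{9}
$$

*Step 2: the instances with index $j$.* Let $\mathcal T_k$ be the episodes of instance $(j,k)$. By Lemma 8, this instance sees corruption at most $2^{j-k}+8\kappa$, so Theorem 2 applies to it.

Put $Y_t^*=1-\bar r_t^\top q^*/L=\sum_z\frac{q^*(z)}L(1-\bar r_t(z))$. Apply the first part of (E7), then Theorem 2, then the second part of (E7) averaged with weights $q^*/L$. This gives
$$
\sum_{t\in\mathcal T_k}\omega_tY_t-2^{-k-1}\sum_{t\in\mathcal B_k}Y_t^*
\le\frac{200}\sigma\big(\sqrt{Kn}+K'+8K+B2^{j-k}\big)+4\sqrt{n\iota}
\le\frac F8+\frac{200B2^{j-k}}\sigma .
$$
Multiply by $2^{k+1}$ and sum over the $k$ with $\mathcal B_k\ne\emptyset$. These satisfy $2^k\le\nu_j$, so the multipliers total at most $4\nu_j$. Thus
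$$
\sum_t\hat Y_{t,j}\le\sum_tY_t^*+\tfrac F2\nu_j+O(MB2^j/\sigma).
$$
The terms in $\nu_j$ cancel when this is substituted in (9). By (E6), $\frac1L\sum_t\bar r_t^\top(q^*-q_t)\le\tilde O(F+BC_e/\sigma)$, as claimed. ∎

**Proof of Theorem 3.** Note that $\sum_eH_e=\tilde O(K+K/\rho+BC)$.

*Violation.* Sum Theorem 1 over the at most $3M^3$ runs, whose seen corruptions total $C$. It remains to bound the terms $\sigma n\mathbf 1\{\sigma>\rho/2\}$. By Lemma 1, this term is $O(H_e)$ for a test of epoch $e$, and $O(MH_e)$ for an instance of epoch $e+1$. For an instance of epoch $1$ it is at most $2ML$. Together with (2), this gives $V_T=\tilde O(K+K/\rho+BC)$.

*Regret.* Each episode contributes at most $L$. The episodes fall into four groups.

- Epoch $1$ contributes at most $2ML$.
- A test of epoch $e$ contributes at most $Ln(\sigma)=O(LH_e/\rho)$, by Lemma 1.
- If $\sigma_{e+1}\notin(\rho/16,\rho/2]$, the master of epoch $e+1$ contributes at most $2MLW_e=O(MLH_e/\rho)$, by Lemma 1.
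- Every other master is covered by Lemma 2, with $1/\sigma_e<16/\rho$.

Since $\sum_e\sqrt{n_e}=O(\sqrt{M+T})$, we obtain
$$
R_T\le\tilde O\Big(\tfrac L\rho\big(\sqrt{KT}+K'+K/\rho+BC\big)\Big).
$$
The term $K/\rho$ can be dropped: if it exceeds $\sqrt{KT}$, then already $R_T\le LT\le\frac L\rho\sqrt{KT}$. Substituting the values of $B$, $K$ and $K'$ and applying Lemma 4 completes the proof. ∎

## E Omitted proofs of the lower bounds

We use the chain rule for relative entropy, Pinsker's inequality, and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

**Proof of Theorem 4(a).** Take two stationary instances with zero rewards and Bernoulli costs. The cost means are $(\frac12-\rho,\frac12+3\rho)$ in the first, and are swapped in the second. If the second action has probability $p$, the violations in the two instances sum to
$$[4\rho p-\rho]^++[3\rho-4\rho p]^+\ge2\rho.$$
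Let $n=\lceil1/(600\rho^2)\rceil$. Any sequence of $n$ policies therefore has violation at least $\rho n\ge1/(600\rho)$ in one of the instances. The laws of the first $n$ policies have divergence at most $75\rho^2(n-1)\le1/8$, hence total variation distance at most $1/4$. So in one instance this violation occurs with probability at least $3/8$. This settles the case $C<1$.

For $C\ge1$, consider also the following instance, with $k=\lfloor2C\rfloor$. Both actions cost $\frac34-\rho$ in $k$ episodes, $\frac14-\rho$ in another $k$ episodes, and $\frac12-\rho$ otherwise. Its margin is $\rho$ and its corruption is $k/2\le C$. Every algorithm has $V_T=k(\frac14-\rho)\ge C/8$. ∎

**Proof of Theorem 4(b).** Action $0$ has reward $0$ and cost $\frac12-\rho$. Action $1$ has reward $1$ and a Bernoulli cost. Put $\epsilon=\max\{1/(4\sqrt T),C/T\}\le\rho$, and let $S=\sum_{t\le T/2}\pi_t(0|x_0)$.

If action $1$ always has mean cost $\frac12+\epsilon$, then $V_T\ge\epsilon T/2-2\rho S$. Since $\sqrt T/16\le\epsilon T/4$, the hypothesis gives $S\ge\epsilon T/(8\rho)$ with probability at least $3/4$. We now change the instance.

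- If $\epsilon=C/T$, switch the mean to $\frac12-\epsilon$ after episode $T/2$. The corruption is $C$, and the law of $S$ is unchanged.
- Otherwise, use mean $\frac12$ throughout. The divergence over the first half is at most $2\epsilon^2T=1/8$, so the law of $S$ moves by at most $1/4$ in total variation.

In both cases the margin is $\rho$ and action $1$ is feasible on average. Hence, with probability at least $1/2$,
$$R_T\ge S\ge\frac{\epsilon T}{8\rho}\ge\frac{\max\{\sqrt T,C\}}{32\rho}.\qquad∎$$

## F Auxiliary lemma on mirror descent

The following bounds are standard.

**Lemma 9.** *Let $w_1>0$, and let $w_{t+1}$ minimize $\eta f_t^\top w+D(w,w_t)$ over a compact convex set $\Omega_{t+1}$ of nonnegative vectors that contains a strictly positive point. Let $w^*$ belong to all these sets.*

*(a) If $D$ is the unnormalized relative entropy and $\eta f_{t,j}\ge-1$ for all $t,j$, then*
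$$\sum_tf_t^\top(w_t-w^*)\le\frac{D(w^*,w_1)}\eta+\eta\sum_{t,j}w_{t,j}f_{t,j}^2.$$

*(b) If $D$ is the Bregman divergence of $-\sum_j\ln w_j$ and $\eta w_{t,j}f_{t,j}\ge-\frac12$ for all $t,j$, the same bound holds with $w_{t,j}^2f_{t,j}^2$ in the last sum.*

*Proof.* First-order optimality and the three-point identity give
$$
\eta f_t^\top(w_t-w^*)\le D(w^*,w_t)-D(w^*,w_{t+1})+\sup_{w>0}\{\eta f_t^\top(w_t-w)-D(w,w_t)\}.
$$
In case (a) the supremum equals $\sum_jw_{t,j}(\exp(-\eta f_{t,j})-1+\eta f_{t,j})$. In case (b) it equals $\sum_j(\eta w_{t,j}f_{t,j}-\ln(1+\eta w_{t,j}f_{t,j}))$. Use $\exp(-v)-1+v\le v^2$ for $v\ge-1$ and $v-\ln(1+v)\le v^2$ for $v\ge-\frac12$, and sum over $t$. ∎
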